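# Information Limits of Principal Logistic Regression for Sparse Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal logistic regression (PLR) replaces the hinge loss of the principal support vector machine (PSVM) by the logistic loss. We bound what any procedure can learn from the PLR objective functions when the cutoffs are fixed and the objectives are known to finite precision. For fixed dimension $p$ and under mild conditions, we find the exact precision exponent at which the objectives stop behaving like one Gaussian observation and start revealing individual labels. At coarser precision and for normal predictors, an $s$-sparse direction that leaves no trace in the slice means has limiting minimax risk at least of order $s\ln(ep/s)/p$, for $2\le s<p$. This rate is attained in an explicit two-index model for which PSVM is consistent. We also give a finite-sample bound for dense directions and large $p$, and an exact efficiency bound for directions that the slice means do identify.

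**Keywords:** coverage condition, minimax lower bound, oracle property, principal logistic regression, sparse sufficient dimension reduction

## 1. Introduction

Given a response $Y$ and a predictor $\mathbf X\in\mathbb R^p$, sufficient dimension reduction (SDR) estimates the central subspace $\mathcal S_{Y|\mathbf X}$, the smallest space $\mathrm{span}(\mathbf B)$ for which
$$Y\perp \mathbf X\mid \mathbf B^\top\mathbf X.\tag{1}$$
Sliced inverse regression [1] uses the means of $\mathbf X$ within slices of $Y$, and these can miss directions [2]. PSVM [3] instead dichotomizes $Y$ at several cutoffs and combines the normals of the fitted separating hyperplanes.

Shin and Artemiou [4] obtained PLR by changing the loss in PSVM to the logistic loss. They added a max-SCAD penalty, established an oracle property, and reported nearly identical performance for PLR and PSVM. Many other losses have since been proposed [5]. For all these methods, recovery of the whole of $\mathcal S_{Y|\mathbf X}$ rests on an assumed coverage condition.

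In this article, we ask how far PLR could be improved by another penalty, another cost, or any other way of combining the fits. We treat the objective functions themselves as the data. With fixed cutoffs and finite precision, the answer for normal predictors has two parts. If the slice means identify the directions, the best attainable variance is explicit, and it matches the Fisher bound for the sliced data only under a multinomial logit model. If they miss a direction, the objectives are worth only $O(p)$ observations for estimating it, even as $n\to\infty$. This happens in models where PSVM is consistent.

Existing lower bounds for SDR, such as [6, 7], concern the full sample and therefore cannot separate one loss from another. Our starting point is the known fact that the logistic objective depends on the labels only through a linear statistic; see Patrini et al. [8]. Reconstruction of labels from regression fits or loss values is studied in [9, 10]. The closest work on thresholds concerns pooled data [11, 12], where entropies of merged labels also appear. We borrow the graph of label disagreements from [11], the collision argument for subset sums from [13], and the conditioning of second moments from work such as [14]. In [11–14] the measurements are independent of the hidden vector. Here the labels depend on the predictors that measure them, and that dependence is the estimation target.

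Section 2 defines the experiment and gives its Gaussian approximation. Section 3 derives the bounds for SDR. Section 4 compares the two losses in an example, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Information in the Logistic Objective

### 2.1. Logistic Procedures

Fix cutoffs $r_1<\cdots<r_h$, and let $L=\#\{k:Y>r_k\}\in\{0,\ldots,h\}$ be the slice label. Write
$$\pi_k(\mathbf x)=P(L=k\mid\mathbf X=\mathbf x),\qquad \boldsymbol\pi=(\pi_1,\ldots,\pi_h)^\top,\qquad \mathbf x^*=(1,\mathbf x^\top)^\top .$$
For an i.i.d. sample, put $\mathbb X=(\mathbf x_1,\ldots,\mathbf x_n)$, and let $\tilde y_{ik}=1$ if $L_i\ge k$ and $-1$ otherwise. With $f_i=\alpha+\boldsymbol\beta^\top(\mathbf x_i-\bar{\mathbf x})$, the $k$th PLR objective is
$$\begin{aligned}\hat\Lambda_k(\alpha,\boldsymbol\beta)&=\boldsymbol\beta^\top\widehat{\boldsymbol\Sigma}\boldsymbol\beta+\frac Cn\sum_i\ln(1+e^{-\tilde y_{ik}f_i})\\&=\boldsymbol\beta^\top\widehat{\boldsymbol\Sigma}\boldsymbol\beta+\frac Cn\sum_i\ln(1+e^{f_i})-\frac Cn\sum_{i:L_i\ge k}f_i .\end{aligned}\tag{2}$$
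Thus the responses enter only through
$$\mathbf S=\sum_{i=1}^n\mathbf x_i^*\,\boldsymbol\iota(L_i)^\top\in\mathbb R^{(p+1)\times h},$$
where $\boldsymbol\iota(0)=\mathbf 0$ and $\boldsymbol\iota(k)$ is the $k$th unit vector of $\mathbb R^h$. The first row holds the slice counts, and the other rows hold the slice sums.

Exact sums of continuous predictors reveal which terms were added, so a lower bound must limit the precision. For $0<\delta\le1$, let
$$\mathbf S_\delta=\mathbf S+\mathrm{Diag}\{1,\delta\mathbf I_p\}\,\mathbf U,$$
where $\mathbf U$ is independent of the data and has independent uniform entries on $(-1/2,1/2)$. The counts are still recovered exactly by rounding.

A **logistic procedure at precision $\delta$** is any, possibly randomized, function of $(\mathbb X,\mathbf S_\delta)$. Using the perturbed sums changes each coordinate of the gradient of (2) by at most $Ch\delta/(2n)$. Hence any guarantee for a PLR-based method that tolerates a gradient error of this size is a guarantee for a logistic procedure. The penalty, the costs, the post-processing and the use of $\mathbb X$ are unrestricted. Every loss $\ell$ with $\ell(u)-\ell(-u)$ linear in $u$ is covered as well.

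### 2.2. Large Sample Properties

Except in Section 3.2, $p$ and $h$ are fixed and $\delta=\delta_n$ satisfies
$$n^{-1}\ln(1/\delta_n)\to\tau\in[0,\infty].$$
Fixed or polynomially small precision corresponds to $\tau=0$.

For a partition $\mathcal P$ of $\{0,\ldots,h\}$, let $\mathcal P(L)$ be the block containing $L$, and put $\pi_K=\sum_{k\in K}\pi_k$. Define
$$H(\mathcal P)=-E\ln\pi_{\mathcal P(L)}(\mathbf X),\qquad \tau^*(\boldsymbol\pi)=\frac1p\min_{|\mathcal P|\ge2}\frac{H(\mathcal P)}{|\mathcal P|-1}.\tag{3}$$

Let $\mathbf V=\mathrm{Diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^\top$ and $\boldsymbol\Gamma_\pi=E[\mathbf V(\mathbf X)\otimes\mathbf X^*\mathbf X^{*\top}]$. Denote by $P_\pi$ the law of $(\mathbb X,\mathbf S_\delta)$, and by $Q_\pi$ the law of
$$\Big(\mathbb X,\ \sum_i\mathbf x_i^*\boldsymbol\pi(\mathbf x_i)^\top+\sqrt n\,\mathbf G\Big),\qquad \mathrm{vec}\,\mathbf G\sim N(\mathbf 0,\boldsymbol\Gamma_\pi),\quad \mathbf G\perp\mathbb X .$$
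Theorem 1 determines when these laws are close in total variation (TV).

**Theorem 1.** *Suppose that $\mathbf X$ has a bounded density and finite second moments. Let $\Pi$ be an $L^1(P_{\mathbf X})$-compact family in which all slice probabilities are almost surely positive.*

*a) If $\tau<\min_\Pi\tau^*$, then $\sup_\Pi\mathrm{TV}(P_\pi,Q_\pi)\to0$.*

*b) If $\tau>\max_\Pi\tau^*$ and one partition $\mathcal P$ attains (3) throughout $\Pi$, then $\inf_\Pi\mathrm{TV}(P_\pi,Q_\pi)\to1$. Moreover, some logistic procedure recovers all of $\mathcal P(L_1),\ldots,\mathcal P(L_n)$ with probability tending to one, uniformly over $\Pi$.*

To see the consequence, suppose that $\boldsymbol\Delta=\boldsymbol\pi-\boldsymbol\pi'$ satisfies $E[\mathbf X^*\boldsymbol\Delta^\top]=\mathbf 0$. The two conditional means then differ by a sum of $n$ centered i.i.d. terms. The formula for the Kullback–Leibler divergence between normal laws gives
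$$\mathrm{KL}(Q_\pi,Q_{\pi'})=\tfrac12\mathrm{tr}\big\{\boldsymbol\Gamma_{\pi'}^{-1}E[\boldsymbol\Delta\boldsymbol\Delta^\top\otimes\mathbf X^*\mathbf X^{*\top}]\big\}+\mathrm{KL}\{N(\mathbf 0,\boldsymbol\Gamma_\pi),N(\mathbf 0,\boldsymbol\Gamma_{\pi'})\}.\tag{4}$$
The right side does not depend on $n$. Below the threshold, no logistic procedure can consistently distinguish two such models, even for nonelliptical predictors.

## 3. Lower Bounds for SDR

Throughout this section, $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$ and $\mathbf Z$ denotes a standard normal vector. A link $\mathbf g=(g_1,\ldots,g_h)^\top$ is fixed, with $g_0=1-\sum_{k\ge1}g_k$. Procedures may know $\mathbf g$. By rotation invariance, the entropies in (3) do not depend on the unknown directions.

### 3.1. Sparse Directions and Variable Selection

Let $\mathcal B_s$ be the set of unit vectors orthogonal to $\mathbf e_1$ with at most $s$ nonzero entries. Consider
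$$\boldsymbol\pi_{\mathbf b}(\mathbf x)=\mathbf g(x_1,\mathbf b^\top\mathbf x),\qquad\mathbf b\in\mathcal B_s,\qquad E[Z_2\,\mathbf g(\mathbf Z)]=\mathbf 0.\tag{5}$$
The last condition says that the slice means have no component along $\mathbf b$. Define
$$R_n=\inf_{\hat{\mathbf b}}\sup_{\mathbf b\in\mathcal B_s}E\big[1-(\hat{\mathbf b}^\top\mathbf b)^2\big],$$
where the infimum is over logistic procedures that return a unit vector.

**Theorem 2.** *Assume (5) and the positivity and Lipschitz condition (A) of Appendix A.1. There are $c_1,c_2,c_3>0$, depending only on $\mathbf g$, such that the following hold for all fixed $p$ and $2\le s\le p-1$.*

*a) If $\tau<\tau^*$, then $\displaystyle\liminf_{n\to\infty}R_n\ge c_1\frac{s\ln(ep/s)}p$.*

*b) Let $\tau<\tau^*$ and $s\le p-2$, and let $\mathbf b$ range over the vectors in $\mathcal B_s$ with $s$ entries equal to $s^{-1/2}$. Every logistic procedure for selecting the support satisfies*
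$$\liminf_{n\to\infty}\max_{\mathbf b}P(\text{wrong support})\ge\max\Big\{\tfrac14e^{-c_2p/s},\ 1-\frac{c_2p/s+\ln2}{\ln(p-s)}\Big\}.$$

*c) If $E[Z_1Z_2g_k(\mathbf Z)]\ne0$ for some $k\ge1$, then $\displaystyle\limsup_{n\to\infty}R_n\le c_3\frac{s\ln(ep/s)}p$.*

*d) Suppose that a partition attaining (3) has a block $K$ for which $g_K(\mathbf Z)$ is not almost surely a function of $Z_1$. If $\tau>\tau^*$, then $R_n\to0$.*

The rate is the usual one for sparse estimation, with $p$ in place of the sample size.

The estimator in c) is explicit and depends on $\mathbf g$ only through $k$. Let $\mathbf w_i=(x_{i2},\ldots,x_{ip})^\top$, and let $\mathbf v$ be $n^{-1/2}$ times the corresponding part of the $k$th column of $\mathbf S_\delta$. Put
$$\mathbf A=n^{-1/2}\sum_ix_{i1}(\mathbf w_i\mathbf w_i^\top-\mathbf I),\qquad\mathbf u=\mathbf A\mathbf v.\tag{6}$$
Keep the $s$ largest entries of $\mathbf u$ in absolute value and normalize. The estimator learns $\mathbf b$ from the *sampling fluctuations* of the slice sums, to which irrelevant predictors also contribute.

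This reverses the usual role of the oracle. An oracle that discards the irrelevant predictors works in dimension $s+1$, so by a) its limiting minimax risk is at least a constant. Under the condition in c), keeping them makes the limiting risk arbitrarily small when $p/s$ is large.

### 3.2. Diverging Dimension

The next bound is nonasymptotic. It also allows a tuning parameter to be chosen from a large grid using the raw responses.

**Theorem 3.** *Assume (5) and (A), with $s=p-1$. There are $c_4,c_5>0$, depending only on $\mathbf g$, such that the following hold for all $p\ge3$, $n\ge2$ and $0<\delta\le1$.*

*a) If $n\ge c_4\,p\ln(n/\delta)$, then $R_n\ge c_5$. This remains true if the procedure also receives an arbitrary function of the full data that takes at most $e^p$ values.*

*b) If $n\le\frac12p\ln(1/\delta)$, then a logistic procedure recovers $L_1,\ldots,L_n$ with probability at least $1-(3/e^2)^n$.*

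For $\delta\le1/n$, the two conditions on $n$ differ only by a constant factor.

### 3.3. Efficiency under Coverage

Now let $\boldsymbol\pi_{\mathbf B}(\mathbf x)=\mathbf g(\mathbf B^\top\mathbf x)$, where $\mathbf B^\top\mathbf B=\mathbf I_d$ and $d<p$. Write $\mathbf P_{\mathbf B}$ for the projection onto $\mathrm{span}(\mathbf B)$, and put
$$\mathbf M=E[\mathbf g(\mathbf Z)\mathbf Z^\top],\qquad\mathbf W=E\mathbf V,\qquad\mathbf J=\mathbf M^\top\mathbf W^{-1}\mathbf M.$$

**Theorem 4.** *Assume $\mathrm{rank}(\mathbf M)=d$ and the positivity and smoothness condition (B) of Appendix A.1.*

*a) If $\tau<\tau^*$, then for every $\mathbf B_0$ and every sequence of logistic procedures returning a projection $\widehat{\mathbf P}$,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\|\mathbf B-\mathbf B_0\|_F\le R/\sqrt n}nE\|\widehat{\mathbf P}-\mathbf P_{\mathbf B}\|_F^2\ \ge\ 2(p-d)\,\mathrm{tr}\,\mathbf J^{-1}.$$

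*b) There is a logistic procedure, using $\mathbf g$, for which $n\|\widehat{\mathbf P}-\mathbf P_{\mathbf B}\|_F^2$ has a limit law with exactly this mean, at every $\mathbf B$.*

*c) Let $\dot{\mathbf g}$ be the Jacobian of $\mathbf g$. Suppose that the Fisher information $\boldsymbol{\mathcal I}=E[\dot{\mathbf g}^\top\mathbf V^{-1}\dot{\mathbf g}]$ of the sliced data is finite. Then $\mathbf J\preceq\boldsymbol{\mathcal I}$, with equality if and only if every $\ln(g_k/g_0)$ is affine.*

Thus PLR needs no parametric model for unbiasedness, but below the threshold no modification of it reaches the Fisher bound without one.

## 4. An Example: Hinge Loss versus Logistic Loss

Let $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$, $\epsilon\sim N(0,1)$ and $\xi\sim\mathrm{Bernoulli}(1/2)$ be independent. For $\mathbf b\in\mathcal B_s$, consider the switching regression
$$Y=\xi X_1+(1-\xi)X_1\,\mathbf b^\top\mathbf X+0.2\,\epsilon.\tag{7}$$
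Here $\mathcal S_{Y|\mathbf X}=\mathrm{span}(\mathbf e_1,\mathbf b)$.

**Theorem 5.** *In model (7), suppose that the cutoffs include the population median and 60th percentile of $Y$. Let $C>0$ be arbitrary.*

*a) The link satisfies all the conditions placed on it in Theorems 2 and 3.*

*b) Every population PLR normal is a multiple of $\mathbf e_1$.*

*c) The population PSVM normals span $\mathcal S_{Y|\mathbf X}$. The two leading eigenvectors of the sample PSVM working matrix estimate this space consistently, uniformly in $\mathbf b$.*

The deciles are an admissible grid. On that grid the hinge loss recovers the central subspace, while no logistic procedure with $\tau<\tau^*$ does so consistently over $\mathcal B_s$, $s\ge2$. This does not contradict the oracle theorem of [4]. That theorem concerns the population PLR coefficients, which here vanish on the support of $\mathbf b$.

## 5. Discussion

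The identity (2) makes PLR convenient, and it also limits what PLR can learn. Below the precision threshold, the lost information cannot be restored by penalization or post-processing.

Our results concern a fixed number of deterministic cutoffs. They do not cover sample quantiles, class-weighted losses or kernel features. Tuning with the raw responses is covered only by Theorem 3. The sharp sparse rate is proved by letting $n\to\infty$ for each $p$, and its validity when $p$ is nearly proportional to $n$ remains open.

## Appendix A. Appendix

### Appendix A.1. Regularity Conditions

(A) The functions $g_0,\ldots,g_h$ are positive on $\mathbb R^2$, and for some $c_0$,
$$\|\mathbf g(z_1,z_2)-\mathbf g(z_1,z_2')\|\le c_0(1+|z_1|)\,|z_2-z_2'|.$$

(B) The functions $g_0,\ldots,g_h$ are positive and continuously differentiable on $\mathbb R^d$, with derivatives of at most polynomial growth.

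Under these conditions the families in Section 3 are $L^1$-compact, so Theorem 1 applies to them.

Below, $D=(p+1)h$, and $c,c'$ denote positive constants that may change from line to line. In A.2 they do not depend on $n$. In A.3 and A.4 they depend only on $\mathbf g$.

### Appendix A.2. Proof of Theorem 1

Two label sequences $(K_i)$ and $(K_i')$ define a graph on the set of labels, with an edge $\{K_i,K_i'\}$ whenever $K_i\ne K_i'$. We first bound the probability that their slice sums nearly agree.

**Lemma 1.** *Let $(\mathbf x_i,K_i,K_i')$ be independent triples, with $\mathbf x_i$ distributed as $\mathbf X$ and labels in $\{0,\ldots,h\}$. For an index set $I$, let $E_I$ be the event that the pairs indexed by $I$ are the distinct edges of a forest and*
$$\Big\|\sum_i\mathbf x_i\{\boldsymbol\iota(K_i)-\boldsymbol\iota(K_i')\}^\top\Big\|_{\max}\le h\delta.$$
*Conditionally on the triples outside $I$, the probability of $E_I$ is at most $c\,\delta^{p|I|}$.*

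*Proof.* A forest has at most $h$ edges, so there are boundedly many choices for the labels in $I$. For each choice, the vectors $\boldsymbol\iota(K_i)-\boldsymbol\iota(K_i')$, $i\in I$, are linearly independent. The inequality therefore confines $(\mathbf x_i)_{i\in I}$ to a set of volume at most $c\,\delta^{p|I|}$. These predictors have a bounded joint density. □

**(a) - Gaussian approximation**

By compactness, it suffices to treat a sequence of models $\boldsymbol\pi^{(n)}$ converging in $L^1$ to a member of $\Pi$. We suppress the superscript. The entropies and covariance matrices converge by dominated convergence. The limit $\boldsymbol\Gamma$ is positive definite, because $\mathbf V$ is positive definite almost surely and $\mathbf X$ has a density.

Choose $\eta\in(0,1)$ and $\tau'$ with $\tau<\tau'<(1-\eta)\tau^*$, where $\tau^*$ belongs to the limiting model. Put $m=\lceil(1-\eta)n\rceil$.

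*Step 1: a density bound from the first $m$ observations.* For a partition $\mathcal Q$ and $I\subset\{1,\ldots,m\}$ with $|I|\le h$, let
$$T(\mathcal Q,I)=\Big\{\prod_{i\le m,\ i\notin I}\pi_{\mathcal Q(L_i)}(\mathbf x_i)\le e^{-np\tau'(|\mathcal Q|-1)}\Big\}.$$
Let $T$ be the intersection of these events. The variables $-\ln\pi_{\mathcal Q(L_i)}(\mathbf x_i)$ have mean $H(\mathcal Q)$ and second moment at most $h+1$. Their sum is $mH(\mathcal Q)+O_P(\sqrt n)$, and their maximum is $O_P(\sqrt n)$. Hence $P(T)\to1$.

Let $f_1$ be the conditional subprobability density, given $\mathbb X$ and restricted to $T$, of $\mathbf S_\delta$ computed from the first $m$ observations. Draw a second label sequence $(L_i')$ independently from the same conditional law. The integral of the product of two translates of the noise density is at most $\delta^{-ph}$. It vanishes unless the counts agree and the sums agree entrywise to within $\delta$. Calling this event a collision, we get
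$$E\int f_1^2\le\delta^{-ph}P(T\cap\text{collision}).\tag{8}$$

Let $\mathcal Q$ be the partition into connected components of the graph of $(L_i)$ and $(L_i')$, and let $I$ index a spanning forest. Then $|I|=h+1-|\mathcal Q|$, and $\mathcal Q(L_i)=\mathcal Q(L_i')$ for every $i\le m$. For fixed $(\mathcal Q,I)$, the probability that $T(\mathcal Q,I)$ holds and these blocks agree outside $I$ is at most $e^{-np\tau'(|\mathcal Q|-1)}$. That event involves only triples outside $I$. Lemma 1 and a union bound give
$$E\int f_1^2\le c\,n^h\sum_{\mathcal Q}\big(\delta^{-1}e^{-n\tau'}\big)^{p(|\mathcal Q|-1)}=O(n^h).\tag{9}$$

*Step 2: smoothing by the remaining observations.* For $\mathbf t=(\mathbf t_1,\ldots,\mathbf t_h)\in\mathbb R^{(p+1)\times h}$ and $\mathbf t_0=\mathbf 0$, put
$$\psi(\mathbf t)=E\Big|\sum_{k=0}^h\pi_k(\mathbf X)e^{\mathrm i\mathbf t_k^\top\mathbf X^*}\Big|^2 .$$
This function is periodic under the lattice $\mathcal L$ of matrices with first row in $2\pi\mathbb Z^h$ and all other entries zero. For large $n$,
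$$1-\psi(\mathbf t)\ge2\sum_{k\ge1}E\big[\pi_0\pi_k(1-\cos\mathbf t_k^\top\mathbf X^*)\big]\ge c\min\{1,\mathrm{dist}(\mathbf t,\mathcal L)^2\}.\tag{10}$$
To obtain the second inequality near zero, restrict the expectation to a large ball and use $1-\cos u\ge u^2/4$ for $|u|\le1$. Away from $\mathcal L$, the middle expression for the limiting model is continuous and positive. By the Riemann–Lebesgue lemma it is bounded away from zero at infinity within a period strip. It is also the uniform limit of the corresponding expressions along the sequence, which proves (10).

Let $f$ be the conditional subprobability density of the full $\mathbf S_\delta$ on $T$. Let $\gamma$ be the $N(\mathbf 0,\varepsilon^2n\mathbf I_D)$ density, with $0<\varepsilon\le1$. By independence and Plancherel's identity,
$$E\|f-f*\gamma\|_2^2=(2\pi)^{-D}\int E|\hat f_1|^2\,\psi^{n-m}\,(1-\hat\gamma)^2\,d\mathbf t.$$
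By (9) and (10), the region at distance at least one from $\mathcal L$ contributes $O(n^he^{-cn})$.

On the remaining unit balls, use
$$|\hat f_1(\mathbf t)|^2\le\omega(\mathbf t)=\prod_{k=1}^h\frac{\sin^2(t_{0k}/2)}{(t_{0k}/2)^2},$$
where $(t_{0k})$ is the first row of $\mathbf t$. The classical identity $\sum_{\boldsymbol\lambda\in\mathcal L}\omega(\mathbf t+\boldsymbol\lambda)=1$ gives
$$\sum_{\boldsymbol\lambda\ne\mathbf 0}\omega(\mathbf t+\boldsymbol\lambda)=1-\omega(\mathbf t)\le\|\mathbf t\|^2.$$
On the ball at zero, use $1-\hat\gamma\le\varepsilon^2n\|\mathbf t\|^2$. Together, the balls contribute at most
$$\int e^{-cn\|\mathbf t\|^2}\big(\varepsilon^4n^2\|\mathbf t\|^4+\|\mathbf t\|^2\big)d\mathbf t\le c'(\varepsilon^4+n^{-1})\,n^{-D/2},$$
where the constants do not depend on $\varepsilon$.

*Step 3: total variation.* Put $\boldsymbol\mu=\sum_i\mathbf x_i^*\boldsymbol\pi(\mathbf x_i)^\top$. By Chebyshev's inequality, $f$ and $f*\gamma$ have expected mass $O(R^{-2})$ outside the ball of radius $R\sqrt n$ about $\boldsymbol\mu$. The Cauchy–Schwarz inequality on that ball gives
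$$\limsup_nE\|f-f*\gamma\|_1\le c(R^{D/2}\varepsilon^2+R^{-2}).$$
The unrestricted conditional density $\bar f$ of $\mathbf S_\delta$ satisfies $E\|\bar f-f\|_1=P(T^c)\to0$.

Since $\max_i\|\mathbf x_i\|=o_P(\sqrt n)$, Lindeberg's theorem applies conditionally on $\mathbb X$. The conditional law of $(\mathbf S_\delta-\boldsymbol\mu)/\sqrt n$ thus converges weakly, in probability, to $N(\mathbf 0,\boldsymbol\Gamma)$. After convolution with a fixed normal density, the densities converge pointwise, and hence in $L^1$ by Scheffé's lemma. So $\bar f*\gamma$ is at expected distance $o(1)$ from $N\{\boldsymbol\mu,n(\boldsymbol\Gamma+\varepsilon^2\mathbf I)\}$. Letting $\varepsilon\to0$ and then $R\to\infty$ proves a).

**(b) - recovery of the labels**

Fix $\tau'$ with $\max_\Pi\tau^*<\tau'<\tau$, and put $K_i=\mathcal P(L_i)$. For $\mathcal Q$ strictly coarser than $\mathcal P$, including the trivial partition, write $j_{\mathcal Q}=|\mathcal P|-|\mathcal Q|$. Since $\mathcal P$ attains (3),
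$$H(\mathcal P)-H(\mathcal Q)\le p\tau^*j_{\mathcal Q}.$$
Given reference slice probabilities $\boldsymbol\nu$, call a sequence $(\kappa_i)$ of blocks of $\mathcal P$ *plausible* if, for every such $\mathcal Q$,
$$\prod_{i=1}^n\frac{\nu_{\kappa_i}(\mathbf x_i)}{\nu_{\mathcal Q(\kappa_i)}(\mathbf x_i)}\ge e^{-np\tau'j_{\mathcal Q}}.\tag{11}$$

For $\nu_k=(1-\eta)\pi_k+\eta/(h+1)$, Gibbs' inequality gives
$$-E\ln\{\nu_{K_1}(\mathbf x_1)/\nu_{\mathcal Q(K_1)}(\mathbf x_1)\}\le H(\mathcal P)-H(\mathcal Q)-\ln(1-\eta).$$
For small $\eta$ this is below $p\tau'j_{\mathcal Q}$. The logarithms are bounded, so the inequality persists, with a margin, in an $L^1$-neighborhood of $\boldsymbol\pi$. By compactness and Chebyshev's inequality, there are finitely many references such that $(K_i)$ is plausible for one of them with probability tending uniformly to one.

The procedure returns any plausible sequence whose block sums match those computed from $\mathbf S_\delta$ to within $h\delta/2$. Only the blocks not containing label 0 are used. The true sequence always matches.

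Fix a reference and a partition $\mathcal Q$. Draw $K_i'$ independently from $\boldsymbol\nu(\mathbf x_i)$ conditioned on the block $\mathcal Q(K_i)$. Suppose that a wrong plausible sequence matches, and that its graph with $(K_i)$ has components $\mathcal Q$. By (11), $(K_i')$ equals that sequence with conditional probability at least $e^{-np\tau'j_{\mathcal Q}}$. In that case some $E_I$ with $|I|=j_{\mathcal Q}$ occurs, with the blocks as labels. By Lemma 1, such a sequence exists with probability at most
$$c\,n^h(\delta e^{n\tau'})^{pj_{\mathcal Q}}\to0.$$
Summing over the references and over $\mathcal Q$ proves recovery.

Finally, (11) for the trivial partition shows that there are at most $c\,e^{np\tau'(|\mathcal P|-1)}$ plausible sequences. With probability tending to one, the observed block sums therefore lie in a set determined by $\mathbb X$ of volume at most $c(\delta e^{n\tau'})^{p(|\mathcal P|-1)}\to0$. Under $Q_\pi$ they have a uniformly bounded conditional density. Hence the total variation distance tends to one. □

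### Appendix A.3. Proof of Theorem 2

**Lemma 2.** *Under (5) and (A), $\mathrm{KL}(Q_{\mathbf b},Q_{\mathbf b'})\le cp\|\mathbf b-\mathbf b'\|^2$.*

*Proof.* By (5), $E[\mathbf X^*\boldsymbol\pi_{\mathbf b}^\top]$ does not depend on $\mathbf b$, so (4) applies. In an orthonormal basis beginning with $\mathbf e_1,\mathbf b$, the matrix $\boldsymbol\Gamma_{\mathbf b}$ is block diagonal. It has one fixed block of order $3h$ and $p-2$ copies of $E\mathbf V$. Its eigenvalues therefore lie between two positive constants.

By (A), the first term of (4) is at most
$$cE\big[(1+|X_1|)^2\{(\mathbf b-\mathbf b')^\top\mathbf X\}^2\|\mathbf X^*\|^2\big]\le c'p\|\mathbf b-\mathbf b'\|^2.$$
A plane rotation $\mathbf O$ that fixes $\mathbf e_1$ and sends $\mathbf b$ to $\mathbf b'$ has $\|\mathbf O-\mathbf I\|_F=\sqrt2\|\mathbf b-\mathbf b'\|$. The matrix $\mathbf I_h\otimes\mathrm{Diag}\{1,\mathbf O\}$ conjugates $\boldsymbol\Gamma_{\mathbf b}$ to $\boldsymbol\Gamma_{\mathbf b'}$. Hence the second term is at most $c\|\boldsymbol\Gamma_{\mathbf b}-\boldsymbol\Gamma_{\mathbf b'}\|_F^2\le c'\|\mathbf b-\mathbf b'\|^2$. □

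By Theorem 1a), it suffices to prove a) and b) under $Q_{\mathbf b}$.

**(a) - estimation**

For $1\le j\le m/4$, there are at least $\exp\{cj\ln(m/j)\}$ binary vectors of length $m$ and weight $j$ with pairwise Hamming distance at least $j/2$ [15, Lemma 4.10]. If $p\ge6$, take $m=p-2$ and $j=\min\{s-1,\lfloor m/4\rfloor\}$, and normalize the vectors. If $p<6$, use $\pm\mathbf e_3$. In both cases we obtain $N\ge2$ unit vectors $\mathbf v_l$ that are $(s-1)$-sparse and supported on coordinates $3,\ldots,p$, with
$$\|\mathbf v_l-\mathbf v_{l'}\|^2\ge\tfrac12\quad(l\ne l'),\qquad\ln N\ge cs\ln(ep/s).$$

Put $\mathbf b_l=\sqrt{1-\eta^2}\,\mathbf e_2+\eta\mathbf v_l$, where $\eta^2=c's\ln(ep/s)/p$. For small $c'$ we have $\eta\le1/2$, and Lemma 2 bounds all pairwise divergences by $\frac12\ln N$. Birgé's lemma [15, Corollary 2.18] then says that every test errs with probability at least $1/(2e+1)$ under some $\mathbf b_l$.

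The loss between distinct $\mathbf b_l$ is at least $\eta^2/4$, and its square root is a metric on lines. Choosing the $\mathbf b_l$ nearest to $\hat{\mathbf b}$ shows that the maximum risk is at least $\eta^2/\{16(2e+1)\}$.

**(b) - selection**

Fix $s-1$ coordinates of the support and vary the last one. This gives $p-s$ vectors at squared distance $2/s$, whose pairwise divergences are at most $c_2p/s$. The two-point bound $\frac14e^{-\mathrm{KL}}$ on the maximum error and Fano's inequality [16, Chapter 2] give the two terms.

**(c) - upper bound**

Regard $\mathbf b$ as a vector in $\mathbb R^{p-1}$, and write $\mathbf u=\lambda\mathbf b+\boldsymbol\zeta$ with $\boldsymbol\zeta\perp\mathbf b$. Let $\|\cdot\|_{(2s)}$ be the Euclidean norm of the $\min(2s,p-1)$ entries largest in absolute value, and put $\rho=\hat{\mathbf b}^\top\mathbf b$. The estimator maximizes $|\mathbf u^\top\hat{\mathbf b}|$ over $\mathcal B_s$, and $\hat{\mathbf b}-\rho\mathbf b$ is $2s$-sparse. Hence
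$$|\lambda|\le|\lambda\rho|+\sqrt{1-\rho^2}\,\|\boldsymbol\zeta\|_{(2s)}.$$
Since $1-|\rho|\ge(1-\rho^2)/2$,
$$1-\rho^2\le\min\{1,\ 4\|\boldsymbol\zeta\|_{(2s)}^2/\lambda^2\},\tag{12}$$
where the right side is 1 if $\lambda=0$. This bound is upper semicontinuous in $(\mathbf u,\mathbf b)$. By compactness of $\mathcal B_s$, the central limit theorem and the portmanteau theorem, it suffices to bound its mean when $(\mathbf A,\mathbf v)$ has its centered Gaussian limit law.

In that limit, $\mathbf A$ is symmetric with independent entries on and above the diagonal, of variances 2 and 1 respectively. Also $\mathrm{Var}(\mathbf v)\preceq\mathbf I$. Consequently,
$$E\|\boldsymbol\zeta\|^2\le\big(E\|\mathbf A\|_{\rm op}^4\,E\|\mathbf v\|^4\big)^{1/2}\le cp^2.$$
The joint law is invariant under orthogonal maps fixing $\mathbf b$. So $\boldsymbol\zeta$ has a uniform direction in $\mathbf b^\perp$, independent of its length. For $\mathbf N\sim N(\mathbf 0,\mathbf I-\mathbf b\mathbf b^\top)$, Jensen's inequality and $Ee^{N_j^2/4}\le\sqrt2$ give $E\|\mathbf N\|_{(2s)}^2\le cs\ln(ep/s)$. Thus
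$$E\|\boldsymbol\zeta\|_{(2s)}^2=\frac{E\|\boldsymbol\zeta\|^2\,E\|\mathbf N\|_{(2s)}^2}{p-2}\le cps\ln(ep/s).$$

Expand $\lambda=(\mathbf A\mathbf b)^\top\mathbf v$ in an orthonormal basis beginning with $\mathbf b$. The first term has bounded second moment. The other $p-2$ terms are independent products of two normal variables with variances at most one and covariance $a=E[Z_1Z_2g_k(\mathbf Z)]$. Hence $E(\lambda-ap)^2\le cp$, and $P(|\lambda|\le|a|p/2)\le c/p$. The mean of (12) is therefore at most
$$\frac cp+\frac{16\,E\|\boldsymbol\zeta\|_{(2s)}^2}{a^2p^2}\le c_3\frac{s\ln(ep/s)}p.$$

**(d) - consistency above the threshold**

Recover the indicators $\mathbb 1\{L_i\in K\}$ by Theorem 1b). Fit $g_K(x_{i1},\boldsymbol\beta^\top\mathbf x_i)$ to them by least squares over unit vectors $\boldsymbol\beta\perp\mathbf e_1$. The maximal correlation of a normal pair is its absolute correlation, so the population excess risk is at least
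$$2(1-|\boldsymbol\beta^\top\mathbf b|)\,E\,\mathrm{Var}\{g_K(\mathbf Z)\mid Z_1\}.$$
The last factor is positive by assumption. The uniform law of large numbers gives consistency up to sign, and rotation invariance makes it uniform in $\mathbf b$. □

### Appendix A.4. Proof of Theorem 3

**(a) - lower bound**

Give $\mathbf b$ the uniform prior on $\mathcal B_{p-1}$, and write $\mathrm{Ent}$ for differential entropy. Each entry of $\mathbf S_\delta$ has a mean that does not depend on $\mathbf b$, and variance at most $2n$. Hence
$$\mathrm{Ent}(\mathbf S_\delta)\le\tfrac D2\ln(4\pi en).$$
By Jensen's inequality and the argument for (8), now applied to all $n$ observations,
$$\mathrm{Ent}(\mathbf S_\delta\mid\mathbb X,\mathbf b)\ge-\ln\{\delta^{-ph}P(\text{collision})\}.$$

We use two consequences of the classical local limit theorems [17, Sections 19 and 22]. Consider a sum of $m$ i.i.d. vectors in $\mathbb R^j$ with finite nonsingular covariance. Its density is $O(m^{-j/2})$ if the summands have a bounded density. Its point masses are $O(m^{-j/2})$ if they are integer valued.

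Fix $\mathbf b$. The law of $(L_i,L_i')$ depends only on $\mathbf g$, and every pair has positive probability. The two count vectors therefore agree with probability at most $cn^{-h/2}$. By Hoeffding's inequality, outside an event of probability $he^{-c'n}$, each pair $(k,0)$ with $k\ge1$ occurs at least $m=\lceil cn\rceil$ times, for a small $c$.

Condition on such labels, select $m$ occurrences of each pair $(k,0)$, and condition on all the other predictors. The selected predictors are independent. For the pair $(k,0)$, their coordinates along $(\mathbf e_1,\mathbf b)$ have the fixed bounded density proportional to $\phi(z_1)\phi(z_2)g_kg_0$. Their remaining $p-2$ coordinates are independent standard normal variables. Their sum thus has density at most
$$(c/m)(2\pi m)^{-(p-2)/2}\le(c'/n)^{p/2},$$
and it enters only the $k$th column of the difference of the slice sums.

A collision confines that difference to a box of volume $(2\delta)^{ph}$. It follows that
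$$\delta^{-ph}P(\text{collision})\le(c/n)^{D/2}+h\delta^{-ph}e^{-c'n}.$$
If $c_4$ is large, the second term is at most $hn^{-D/2}$. Since $\mathbb X\perp\mathbf b$, the mutual information between $\mathbf b$ and $(\mathbb X,\mathbf S_\delta)$ is at most
$$\mathrm{Ent}(\mathbf S_\delta)-\mathrm{Ent}(\mathbf S_\delta\mid\mathbb X,\mathbf b)\le cp.$$
The additional function of the data increases this by at most $p$.

For a fixed unit vector $\mathbf a$, the loss $1-(\mathbf a^\top\mathbf b)^2$ is stochastically at least a $\mathrm{Beta}\{(p-2)/2,1/2\}$ variable. It is therefore at most $\varepsilon^2$ with prior probability at most $\varepsilon^{p-2}$. Data processing for the divergence between the joint and product laws gives
$$P\{1-(\hat{\mathbf b}^\top\mathbf b)^2\le\varepsilon^2\}\le\frac{cp+\ln2}{(p-2)\ln(1/\varepsilon)}.$$
For a small constant $\varepsilon$ this is at most $1/2$, and we take $c_5=\varepsilon^2/2$.

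**(b) - recovery**

Return any label sequence whose slice sums are within $\delta/2$ of the observed ones. An error implies $\|\sum_ia_i\mathbf x_i\|_\infty\le\delta$ for some nonzero $(a_i)\in\{-1,0,1\}^n$. Each such event has probability at most $\delta^p$. The error probability is therefore at most $3^n\delta^p\le(3/e^2)^n$. □

### Appendix A.5. Proof of Theorem 4

**(a) - lower bound**

Rotate so that $\mathbf B_0=(\mathbf I_d,\mathbf 0)^\top$. For $\mathbf A\in\mathbb R^{(p-d)\times d}$, put
$$\mathbf B_{\mathbf A}=(\mathbf I_d,\ \mathbf A^\top/\sqrt n)^\top(\mathbf I_d+\mathbf A^\top\mathbf A/n)^{-1/2}.$$
The limits below are uniform for bounded $\mathbf A$. Since $E[\mathbf X\boldsymbol\pi_{\mathbf B}^\top]=\mathbf B\mathbf M^\top$, the matrix
$$n^{-1/2}\sum_i\mathbf x_i^*\{\boldsymbol\pi_{\mathbf B_{\mathbf A}}(\mathbf x_i)-\boldsymbol\pi_{\mathbf B_0}(\mathbf x_i)\}^\top$$
has mean tending to $\mathbf A\mathbf M^\top$ in its last $p-d$ rows and to zero elsewhere. Its variance tends to zero. Also $\boldsymbol\Gamma_{\mathbf B_{\mathbf A}}\to\boldsymbol\Gamma_{\mathbf B_0}$, which is block diagonal with one block $\mathbf W$ for each of these $p-d$ rows.

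Center $\mathbf S_\delta$ at its conditional mean under $\mathbf B_0$ and divide by $\sqrt n$. By Theorem 1a), the experiment is within $o(1)$ in total variation of observing
$$\mathbf A\mathbf M^\top+\mathbf E,\qquad\text{the rows of }\mathbf E\text{ being i.i.d. }N(\mathbf 0,\mathbf W),$$
together with independent variables whose law does not involve $\mathbf A$.

The minimax quadratic risk for $\mathbf A$ in this normal model is $(p-d)\,\mathrm{tr}\,\mathbf J^{-1}$. Diffuse normal priors show that this value is approached by truncated quadratic losses over large balls, and bounded losses transfer under total variation. Finally, the two off-diagonal blocks of $\sqrt n(\mathbf P_{\mathbf B_{\mathbf A}}-\mathbf P_{\mathbf B_0})$ tend to $\mathbf A$ and $\mathbf A^\top$, which gives the factor 2.

**(b) - attainment**

Let $\mathbf S_x$ be the last $p$ rows of $\mathbf S_\delta$. Let $\widetilde{\mathbf B}$ be the orthonormal polar factor of $n^{-1}\mathbf S_x\mathbf M(\mathbf M^\top\mathbf M)^{-1}$, so that $\widetilde{\mathbf B}=\mathbf B+O_P(n^{-1/2})$. Define
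$$\mathbf T(\mathbf B')=n^{-1/2}\Big\{\mathbf S_x-\sum_i\mathbf x_i\mathbf g(\mathbf B'^\top\mathbf x_i)^\top\Big\},\qquad\widehat{\mathbf B}=\widetilde{\mathbf B}+n^{-1/2}\mathbf T(\widetilde{\mathbf B})\mathbf W^{-1}\mathbf M\mathbf J^{-1}.$$
By (B), the summands form a Lipschitz parametric class. Stochastic equicontinuity [18, Example 19.7 and Lemma 19.24] gives
$$\mathbf T(\widetilde{\mathbf B})=\mathbf T(\mathbf B)+\sqrt n(\mathbf B-\widetilde{\mathbf B})\mathbf M^\top+o_P(1).$$
Hence $\sqrt n(\widehat{\mathbf B}-\mathbf B)=\mathbf T(\mathbf B)\mathbf W^{-1}\mathbf M\mathbf J^{-1}+o_P(1)$. Its $p-d$ rows in directions orthogonal to $\mathbf B$ are asymptotically i.i.d. $N(\mathbf 0,\mathbf J^{-1})$. Up to $o_P(1)$, the quantity $n\|\mathbf P_{\widehat{\mathbf B}}-\mathbf P_{\mathbf B}\|_F^2$ is twice the sum of their squared norms.

**(c) - comparison with the Fisher information**

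Stein's identity gives $\mathbf M=E\dot{\mathbf g}$. With $\boldsymbol\Theta=\mathbf W^{-1}\mathbf M$,
$$\boldsymbol{\mathcal I}-\mathbf J=E\big[(\dot{\mathbf g}-\mathbf V\boldsymbol\Theta)^\top\mathbf V^{-1}(\dot{\mathbf g}-\mathbf V\boldsymbol\Theta)\big]\succeq\mathbf 0.$$
Equality holds exactly when $\mathbf V^{-1}\dot{\mathbf g}$ is constant. This matrix is the Jacobian of $(\ln(g_k/g_0))_{k=1}^h$. □

### Appendix A.6. Proof of Theorem 5

Write $Z_1=X_1$ and $Z_2=\mathbf b^\top\mathbf X$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**(a) - conditions on the link**

Condition (A) follows from the normal error in (7). For every cutoff $r$,
$$w_r(z):=E[Z_2\mathbb 1\{Y>r\}\mid Z_1=z]=\frac{z}{2\sqrt{z^2+0.04}}\,\phi\Big(\frac r{\sqrt{z^2+0.04}}\Big).$$
This function is odd, and positive for $z>0$. Thus $Ew_r(Z_1)=0$, which gives (5). Also $E[Z_1Z_2g_h]=E[Z_1w_{r_h}(Z_1)]>0$.

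For a proper nonempty union $A$ of slices, $t\mapsto P(t+0.2\epsilon\in A)$ is nonconstant, because normal convolution is injective on bounded functions. Hence every proper block probability depends on $z_2$.

**(b) - PLR**

We use the Stein identity argument familiar from generalized linear models; see, for example, [19]. Let $F(u)=1/(1+e^{-u})$. The population stationarity equation for (2) becomes
$$\{2+CEF'(\alpha+\boldsymbol\beta^\top\mathbf X)\}\boldsymbol\beta=CE[\mathbf X\mathbb 1\{Y>r\}].$$
By a), the right side is a multiple of $\mathbf e_1$.

**(c) - PSVM**

The population objective is $\|\boldsymbol\beta\|^2+CE(1-\tilde Yf)_+$, where $f=\alpha+\boldsymbol\beta^\top\mathbf X$. It is coercive and convex, and the quadratic term makes the minimizing $\boldsymbol\beta$ unique. Conditional Jensen's inequality shows that $\boldsymbol\beta=\beta_1\mathbf e_1+\beta_2\mathbf b$ [3, Theorem 1]. The law of $(Y,Z_1,Z_2)$ is invariant under
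$$(Y,Z_1,Z_2)\mapsto(-Y,-Z_1,Z_2),\tag{13}$$
so the median of $Y$ is zero.

First, we show that $\boldsymbol\beta\ne\mathbf 0$ when $r$ lies between zero and the 60th percentile. Put $\sigma=\sqrt{1.04}$. Since
$$0.2\ge P(|Y|\le r)\ge\Phi(r/\sigma)-\tfrac12,$$
we have $r/\sigma<0.525$. Consequently $2E[Z_1\mathbb 1\{Y>r\}]=\phi(r/\sigma)/\sigma>0.34$. Among constant functions, $f=-1$ is optimal. Along $f=-1+t(Z_1+1)$, the right derivative of the objective at $t=0$, divided by $C$, is
$$\begin{aligned}&-E[(Z_1+1)\mathbb 1\{Y>r\}]+E[(Z_1+1)_+\mathbb 1\{Y\le r\}]\\&\qquad\le-2E[Z_1\mathbb 1\{Y>r\}]+\{1-2P(Y>r)\}+E(-Z_1-1)_+\\&\qquad<-0.34+0.2+0.084<0.\end{aligned}$$
So no constant function is optimal.

At $r=0$, (13) makes the objective invariant under $(\alpha,\beta_1,\beta_2)\mapsto(-\alpha,\beta_1,-\beta_2)$. By uniqueness, the normal is a nonzero multiple of $\mathbf e_1$.

At the 60th percentile $r>0$, suppose that $\beta_2=0$. Then $\beta_1\ne0$, so $f$ has no atoms and the objective is differentiable at the minimizer. Almost surely,
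$$\tilde Y\mathbb 1\{\tilde Yf<1\}=\mathbb 1\{Y>r\}\big(1+\mathbb 1\{|f|<1\}\big)-\mathbb 1\{f>-1\}.\tag{14}$$
Stationarity in $\beta_2$ therefore gives
$$E\big[w_r(Z_1)\mathbb 1\{|\alpha+\beta_1Z_1|<1\}\big]=0.$$
Since $w_r$ is odd and positive on the positive axis, this bounded interval must be symmetric about zero. Hence $\alpha=0$.

Stationarity in $\alpha$ now requires (14) to have mean zero for $f=\beta_1Z_1$. For this fixed $f$, the mean is zero at cutoff 0 by (13), and it is strictly decreasing in the cutoff. This is a contradiction. Therefore $\beta_2\ne0$, and the two normals span $\mathcal S_{Y|\mathbf X}$.

Finally, the sample objectives are convex and converge pointwise in probability to the coercive population objectives. They therefore converge uniformly on compact sets, and their minimizing normals converge to the unique population normals. The working matrix $\sum_k\hat{\boldsymbol\beta}_k\hat{\boldsymbol\beta}_k^\top$ thus converges to a rank-two matrix with range $\mathcal S_{Y|\mathbf X}$. Rotation equivariance makes the convergence uniform in $\mathbf b$. □
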